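# How Much a Relaxed Gradient Restart Speeds Up FISTA: The Threshold 1/3 and the Exponent 1/√2

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou, Cheng, Ye and Zhang proposed to restart FISTA when $\langle g,d\rangle>-c\|g\|^2$, where $g$ is the scaled gradient mapping, $d$ is the last step and $0\le c\le1$. We study this test on smooth strongly convex problems with condition number $\kappa$, step size $1/L_f$ and unrestricted dimension. Let $K\log(e/\varepsilon)$ be the best worst-case iteration bound of this form. For $c<1/3$ the test can stay silent arbitrarily long, and $K=\Theta(\kappa)$. For $c>1/3$ it fires within $O(\kappa)$ steps unless the solution has been reached, and $K=\Theta(\kappa/\log\kappa)$. We then let $c$ depend on the number of steps since the last restart and allow the test to be skipped at prescribed steps. An explicit choice that does not use $\kappa$ gives $K\le\kappa^{1/\sqrt2+o(1)}$, and no choice gives a smaller exponent. Both improved upper bounds extend to composite problems with quadratic growth about a unique minimizer, the first for $c>1/2$.

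**Key words:** *FISTA, adaptive restart, linear convergence, worst-case complexity*

**Mathematics Subject Classification:** *90C25, 90C60, 65K05*

## 1 Introduction

We consider the problem

$$\min_x\ \phi(x):=f(x)+r(x),\tag{1.1}$$

where $f$ is convex with an $L_f$-Lipschitz gradient and $r$ is proper, convex and lower semicontinuous. Fix $\gamma\in(0,1/L_f]$ and put $P(y)=\operatorname{prox}_{\gamma r}(y-\gamma\nabla f(y))$. A *run* of FISTA [5, 12] from $x_0=y_0$ is the sequence

$$x_k=P(y_{k-1}),\qquad y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad \beta_k=\frac{w_k-1}{w_{k+1}}.\tag{1.2}$$

Choices of $w_k$ are given in [5, 6, 9], and Zhou, Cheng, Ye and Zhang [17] combined them into one class.

Near a solution FISTA can become slower than the proximal gradient method [15], so in practice it is restarted. Write $d_k=x_k-x_{k-1}$ and $g_k=y_{k-1}-x_k$. The test of [17] ends the run when

$$\langle g_k,d_k\rangle>-c\|g_k\|^2,\tag{1.3}$$

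where $0\le c\le1$. The case $c=0$ is the widely used gradient test of O'Donoghue and Candès [13]. The case $c=1/2$ reads $\|d_k\|<\beta_{k-1}\|d_{k-1}\|$, which is close to the speed test of Su, Boyd and Candès [14]. The experiments in [17] favour $c>0$, but no analysis of the test is given there.

Guarantees for such tests are scarce. For $c=0$, Moursi, Pavlovic and Vavasis [11] proved the $O(1/k^2)$ rate in one dimension. Bao, Chen, Li and Shen [3] proved linear convergence on strongly convex problems, both with and without gradient restart. Bao, Chen, Li and Sun [4] then constructed smooth strongly convex problems on which gradient restart never occurs. Schemes that compare progress across several runs do adapt to unknown growth [1, 2, 7], and some reach the optimal order $\sqrt\kappa$. Our question is what the single inner product in (1.3) can guarantee.

Let $x^N$ be the point reached after $N$ iterations in total, and put $V=\phi-\min\phi$. We look for bounds

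$$V(x^N)\le e^{1-N/K}\,V(x^0)\qquad\text{for all }N\ge0.\tag{1.4}$$

Let $\mathcal S_\kappa$ be the class of problems, in all finite dimensions, with $r=0$, $\gamma=1/L_f$ and $f$ strongly convex with modulus $L_f/\kappa$. For a given restart rule, let $K(\kappa)$ be the least $K$ for which (1.4) holds on $\mathcal S_\kappa$. Under a condition on $w_k$ that covers the usual choices (Assumption 2.1), we prove the following.

(1) If $0\le c<1/3$, then $K(\kappa)=\Theta(\kappa)$, and no function of $\kappa$ bounds the time until the first restart.

(2) If $1/3<c\le1$, then every run ends or reaches the solution within $O(\kappa)$ steps, and $K(\kappa)=\Theta(\kappa/\log\kappa)$. Thus the relaxed test improves on the gradient test by an unbounded factor.

(3) Let $c$ be replaced by a predetermined sequence $c_k\in[-\infty,\infty)$, where $-\infty$ means that no test is made. An explicit sequence gives $K(\kappa)\le\kappa^{1/\sqrt2}e^{O(\sqrt{\log\kappa})}$. No sequence gives $K(\kappa)=O(\kappa^p)$ with $p<1/\sqrt2$.

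(4) The upper bounds in (2) and (3) hold for composite problems with quadratic growth about a unique minimizer. For (2) we then require $c>(2+\gamma L_f)/6$.

Section 2 collects basic inequalities. Section 3 states the algorithm and proves the upper bound for constant $c$. Section 4 treats growing thresholds. Section 5 gives the worst-case examples, and Section 6 concludes.

We multiply $\phi$ by $\gamma$, so that from now on $\gamma=1$ and $\ell:=L_f\le1$. The letter $C$ denotes positive constants that may change from line to line. They may depend on $(w_k)$, $c$ and $\ell$, but not on $\kappa$ or otherwise on the problem. We write $A\asymp B$ if $A/C\le B\le CA$.

## 2 Preliminaries

**Assumption 2.1.** We have $w_1=1$, $w_k<w_{k+1}$, $w_{k+1}^2-w_{k+1}\le w_k^2$, and $w_{k+1}-w_k=\bar w+O(1/k)$ for some $\bar w>0$.

This is in force throughout. It holds for the sequences of [5, 6], and for those of [9, 17] under the hypotheses of [17, Lemma 3.2]. It implies $\bar w\le1/2$ and $k/C\le w_k\le k$. Since $1-\beta_k=(1+w_{k+1}-w_k)/w_{k+1}$, we get

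$$1-\beta_k\ge\frac1{w_{k+1}}\ge\frac1{k+1},\qquad k(1-\beta_k)\to\alpha:=1+\frac1{\bar w}\ge3,\qquad \beta_{k+1}-\beta_k=O(k^{-2}).\tag{2.1}$$

Put $\beta_0=0$ and $d_0=0$. Then

$$d_k=\beta_{k-1}d_{k-1}-g_k,\qquad 2\langle g_k,d_k\rangle=\beta_{k-1}^2\|d_{k-1}\|^2-\|d_k\|^2-\|g_k\|^2.\tag{2.2}$$

Define $h_1=1$, $h_{k+1}=1+\beta_kh_k$ and $H_k=h_1+\dots+h_k$. For an affine objective, $d_k=-h_kg_k$. We have $h_2=1$ and $\inf_{k\ge3}h_k>1$. By (2.1), $k/C\le h_k\le k$, and hence $k^2/C\le H_k\le k^2$.

**Assumption 2.2.** The value $\phi(x^0)$ is finite. There are a minimizer $x^*$ and a number $\kappa\ge2$ such that $V(x)\ge\|x-x^*\|^2/(2\kappa)$ whenever $\phi(x)\le\phi(x^0)$.

This is in force in Sections 2–4. Every problem in $\mathcal S_\kappa$ satisfies it.

**Lemma 2.3.** *Let $x=P(y)$ and $g=y-x$. Then, for every $z$,*

$$\phi(x)-\phi(z)\le\langle g,x-z\rangle+\tfrac\ell2\|g\|^2\le\tfrac12\|y-z\|^2-\tfrac12\|x-z\|^2,\tag{2.3}$$

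$$\phi(x)-\phi(z)\le\tfrac13\|y-z\|^2-\tfrac14\|x-z\|^2.\tag{2.4}$$

*These inequalities do not need Assumption 2.2.*

*Proof.* Write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Since $g-\nabla f(y)\in\partial r(x)$, convexity gives $\phi(x)-\phi(z)\le\langle g,x-z\rangle+D_f(x,y)$. This yields (2.3), as in [5].

The function $\frac12\|\cdot\|^2-f$ is convex with a 1-Lipschitz gradient. Hence $D_f(x,y)\le\frac12\|g\|^2-\frac12\|s\|^2$, where $s=g-\nabla f(y)+\nabla f(x)\in\partial\phi(x)$. So $\frac12\|s\|^2$ may be subtracted from the last expression in (2.3). Add $\frac23$ of the resulting inequality to $\frac13$ of $\phi(x)-\phi(z)\le\langle s,x-z\rangle$. Then use $\langle s,x-z\rangle-\|s\|^2\le\frac14\|x-z\|^2$. □

**Lemma 2.4** (Moreau [10])**.** *The convex functions $f$ with a 1-Lipschitz gradient are exactly the envelopes $f(y)=\min_x\{F(x)+\frac12\|x-y\|^2\}$ of proper, convex, lower semicontinuous functions $F$. One has $I-\nabla f=\operatorname{prox}_F$ and $f\le F$, and the two functions have the same minimum and minimizers. Moreover $f^*=F^*+\frac12\|\cdot\|^2$, so $F$ is $\mu$-strongly convex if and only if $f$ is $\mu/(1+\mu)$-strongly convex.*

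In particular, the runs for the pair $(f,0)$ are also the runs for the pair $(0,F)$. Next define

$$\Gamma_\lambda(x)=\max_z\Big\{\phi(x)-\phi(z)-\frac{\|x-z\|^2}{2\lambda}\Big\}.$$

Clearly $\Gamma_\lambda$ is nondecreasing in $\lambda$. Replacing $z$ by $x+t(z-x)$ shows that $\Gamma_\lambda/\lambda$ is nonincreasing. The choice $z=x+\frac12\min\{1,\lambda/\kappa\}(x^*-x)$ gives

$$\tfrac14\min\{1,\lambda/\kappa\}\,V(x)\le\Gamma_\lambda(x)\le V(x)\qquad\text{if }\phi(x)\le\phi(x^0).\tag{2.5}$$

**Lemma 2.5.** *In a run with $\phi(x_0)\le\phi(x^0)$, the energy $V(x_k)+\frac12\|d_k\|^2$ is nonincreasing. In particular $V(x_k)\le V(x_0)$. Moreover, for $n\ge1$,*

$$V(x_n)\le\frac{\kappa}{w_n^2}V(x_0),\qquad V(x_0)-V(x_n)\ge\tfrac12\Gamma_{w_n^2}(x_0).\tag{2.6}$$

*Proof.* By (2.3) with $z=x_k$, step $k+1$ lowers the energy by at least $\frac12(1-\beta_k^2)\|d_k\|^2$. With $\Delta=V(x_0)-V(x_n)$, it follows that

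$$\sum_{k<n}\tfrac12(1-\beta_k^2)\|d_k\|^2\le\Delta,\qquad \phi(x_0)-\phi(x_k)\le\Delta+\tfrac12\|d_k\|^2\quad(k<n).$$

As in [5, 6], apply (2.3) at the point $(1-1/w_k)x_{k-1}+z/w_k$, multiply by $w_k^2$ and sum. The terms $\|x_{k-1}+w_kd_k-z\|^2$ telescope, and

$$\sum_{k=1}^n\rho_k\big(\phi(x_k)-\phi(z)\big)\le\tfrac12\|x_0-z\|^2 .$$

Here $\rho_n=w_n^2$, and $\rho_k=w_k^2-w_{k+1}^2+w_{k+1}\ge0$ for $k<n$. Taking $z=x^*$ gives the first bound.

Put $W=\sum\rho_k\ge w_n^2$. For $k<n$, (2.1) gives $\rho_k\le w_{k+1}\le W(1-\beta_k^2)$. Optimizing over $z$ therefore yields $W\Gamma_W(x_0)\le\sum\rho_k(\phi(x_0)-\phi(x_k))\le2W\Delta$. □

## 3 Algorithm and Its Convergence

**Algorithm 3.1.** (FISTA with relaxed restart)

Step 0. Choose $x^0$ and thresholds $c_k\in[-\infty,\infty)$. Set $x_0=y_0=x^0$ and $k=1$.

Step 1. Compute $x_k$ and $y_k$ by (1.2). This counts as one iteration.

Step 2. If $c_k>-\infty$ and $\langle g_k,d_k\rangle>-c_k\|g_k\|^2$, the test *fires* and the run is *complete*. In that case set $x_0=y_0=x_k$ and $k=1$. Otherwise increase $k$ by one.

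Step 3. Return to Step 1.

### 3.1 Long runs

Put $c^*=1/3$ if $r=0$, and $c^*=(2+\ell)/6$ otherwise. The following lemma limits the time for which a test with threshold above $c^*$ can stay silent. It uses discrete forms of the virial identity and of Sturm's comparison argument.

**Lemma 3.2.** *Fix $c>c^*$ and let $\bar c\ge c$. Suppose that a run satisfies $\langle g_k,d_k\rangle\le-\bar c\|g_k\|^2$ for $n<k\le3n$. If $n\ge C(\sqrt\kappa+\kappa/\bar c)$, then $x_k=x^*$ for all $k\ge2n$. The constant $C$ does not depend on $\bar c$.*

*Proof.* Take $x^*=0$ and write $V_k=V(x_k)$. If $r=0$, use instead $V_k=F(x_k)-\min F$ and $\ell=0$, as Lemma 2.4 permits. In both cases (2.3) holds, the energy is nonincreasing, $V_k\ge\|x_k\|^2/(2\kappa)$, and

$$1-2c<\frac{1-\ell}3<c-\frac\ell2 .$$

Define $\eta\in(0,\frac14]$ by $(1-2c)_+=(1-4\eta)(c-\ell/2)$. For $n<k\le3n$, (2.2) and (2.3) give

$$V_{k-1}-V_k\ge(\bar c-\ell/2)\|g_k\|^2,\tag{3.1}$$

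$$\beta_{k-1}^2\|d_{k-1}\|^2-\|d_k\|^2\le(1-2c)\|g_k\|^2\le(1-4\eta)(V_{k-1}-V_k).\tag{3.2}$$

If $V_{2n}=0$, then $x_{2n}=x_{2n+1}=x^*$ and the run is constant from then on. Assume $V_{2n}>0$.

*Step 1. There is $j\in(n,2n]$ with $\|d_j\|^2\ge(1-2\eta)V_j$.*

Suppose not. Put $\rho_k=\|x_k\|^2$, $\sigma_k=\rho_k-\rho_{k-1}$ and $\beta=\beta_{k-1}$. Expanding $y_{k-1}$ and using (2.3) with $z=0$ gives

$$\rho_{k-1}+\beta\sigma_{k-1}+\beta(1+\beta)\|d_{k-1}\|^2=\|y_{k-1}\|^2\ge\rho_k+2V_k+(1-\ell)\|g_k\|^2 .$$

Since $n$ is large, $\beta$ is close to one, so $(1+1/\beta)(1-2c)\le1-\ell$. The first inequality in (3.2) now gives

$$\sigma_k\le\beta\sigma_{k-1}+(1+1/\beta)\|d_k\|^2-2V_k\le\beta_{k-1}\sigma_{k-1}-\nu\rho_k\qquad(n<k\le2n),$$

where $\nu=\eta/\kappa$. Let $m=\lceil2/\sqrt\nu\rceil$. Since $n\ge C\sqrt\kappa$, we have $4m\le n$ and $\prod_{k=n}^{n+4m}\beta_k\ge\frac12$. Once $\sigma_k$ is nonpositive, it stays so.

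If $\sigma_{n+2m}>0$, then $\sigma_n,\dots,\sigma_{n+2m}$ are positive and decreasing. Hence $\sigma_{n+m}\le\rho_{n+m}/m$ and $\sigma_{n+2m}\le(1/m-m\nu)\rho_{n+m}\le0$, which is absurd.

So $\rho_k$ is nonincreasing on $[n+2m,2n]$. With $i=n+3m$, the recursion gives $\sigma_k\le-\frac12m\nu\rho_i$ for $i\le k\le i+m$. Then $\rho_{i+m}\le(1-m^2\nu/2)\rho_i<0$, which is again absurd.

*Step 2. The speed stays large, and this contradicts (3.1).*

Let $E=V_j+\frac12\|d_j\|^2$, so that $0<E\le\frac52\|d_j\|^2$. Choose an integer $M$ with $n/C\le M\le n$ and $\sum_{j\le k<j+M}(1-\beta_k^2)\le\eta$. Iterating (3.2), we get for $j<k\le j+M$

$$\|d_k\|^2\ge(1-\eta)\|d_j\|^2-(1-4\eta)V_j\ge\eta\|d_j\|^2\ge\tfrac25\eta E .$$

On the other hand,

$$\|d_k\|^2=\langle x_k,d_k\rangle-\beta_{k-1}\langle x_{k-1},d_{k-1}\rangle+\langle g_k,x_{k-1}\rangle .$$

For $k\ge j$ we have $\|x_k\|^2\le2\kappa E$ and $|\langle x_k,d_k\rangle|\le\sqrt\kappa E$. Sum the identity over $j<k\le j+M$, and use (3.1) with the Cauchy–Schwarz inequality. This gives

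$$\tfrac25\eta M\le3\sqrt\kappa+\sqrt{2\kappa M/(\bar c-\ell/2)} .$$

This is false when the constant in the hypothesis on $n$ is large enough. □

### 3.2 Short runs

We must also show that the test cannot fire early too often. For this we use a potential that is constant for affine objectives and drops at each restart. For $\xi=(\xi_1,\xi_2)$ put $v=\xi_1+\xi_2$ and

$$\psi_\xi(x)=\big[f(x+v)+f^*(\xi_1)-\langle\xi_1,x+v\rangle\big]+\big[r(x)+r^*(\xi_2)-\langle\xi_2,x\rangle\big].$$

Both brackets are nonnegative. For $\lambda\ge2$ and a point $x\in\operatorname{dom}r$ that is not a minimizer, define

$$\Psi_\lambda(x)=\inf_\xi\Big\{\psi_\xi(x)+\frac\lambda2\|v\|^2\Big\},\qquad S_\lambda(x)=\log\frac{\Psi_\lambda(x)}\lambda .$$

Then $\Psi_\lambda$ is nondecreasing and $S_\lambda$ is nonincreasing in $\lambda$.

**Lemma 3.3.**

(i) *The infimum is attained. For a minimizing $\xi$ one can write $x=z+\lambda v+u$ with $\psi_\xi(z)=0$ and $\|u\|^2\le2\psi_\xi(x)$.*

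(ii) *We have $\Gamma_\lambda\le\Psi_\lambda\le2\Gamma_\lambda$.*

(iii) *For all $s\ge2$, we have $S_s\le S_\lambda+(2\lambda/s)(S_\lambda-S_{2\lambda})$.*

*Proof.* (i) Put $u=\nabla f(x+v)-\xi_1$. The first bracket is at least $\frac12\|u\|^2$. Hence the objective is lower semicontinuous with bounded sublevel sets, and it has a minimizer. It is the sum of $f^*(\xi_1)+r^*(\xi_2)$ and a $C^1$ function. With $z=x-\lambda v-u$, its optimality conditions read $z+v\in\partial f^*(\xi_1)$ and $z\in\partial r^*(\xi_2)$. Thus $\psi_\xi(z)=0$.

(ii) The map $I-\nabla f$ is nonexpansive. So for every $\xi$ with $\psi_\xi(x)<\infty$ and every $z\in\operatorname{dom}r$,

$$\psi_\xi(x)\ge\psi_\xi(x)-\psi_\xi(z)\ge\phi(x)-\phi(z)-\|v\|\,\|x-z\| .$$

This gives the lower bound. For the upper bound take $z=\operatorname{prox}_{\lambda\phi}(x)$, $v=(x-z)/\lambda$ and $\xi_1=\nabla f(z)$. Denote the second bracket by $D$. Then $\Gamma_\lambda(x)=D_f(x,z)+D+\frac\lambda2\|v\|^2$, while the first bracket equals $D_f(x+v,z)\le2D_f(x,z)+\|v\|^2$.

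(iii) Let $\theta=\psi_\xi(x)/\Psi_\lambda(x)$ for a minimizing $\xi$. Using the same $\xi$ at the parameter $s$ gives $S_s\le S_\lambda+\log(1-\theta+\theta\lambda/s)$. For $s=2\lambda$ this shows $\theta\le2(S_\lambda-S_{2\lambda})$. For general $s$ it shows $S_s\le S_\lambda+\theta\lambda/s$. □

**Lemma 3.4.** *Let $x_0,\dots,x_n$ be a run with $x_n\ne x^*$. Let $\lambda\ge48n^2$ and $B=S_\lambda(x_0)-S_\lambda(x_n)$.*

(i) *We have $S_\lambda(x_n)\le S_{\lambda+H_n/2}(x_0)$. In particular $B\ge0$.*

(ii) *For all $s\ge2$, we have $S_s(x_n)\le S_\lambda(x_0)+2\lambda^2B/(sH_n)$.*

(iii) *If the test fires at step $n$ and $0\le c_n\le\sqrt{h_n}$, then $B\ge n/(C(1+c_n)\lambda)$.*

*Proof.* Take $\xi,v,z$ from Lemma 3.3(i) at $x_0$, and write $\psi_k=\psi_\xi(x_k)$. Put

$$\Lambda_k=\lambda-H_k,\qquad \tau_k=h_k/\Lambda_{k-1},\qquad u_k=x_k-z-\Lambda_kv .$$

Then $\Lambda_k\ge\lambda/2$, $\tau_k\le2n/\lambda\le1/(4n)$ and $\|u_0\|^2\le2\psi_0$.

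Up to a constant, $\psi_\xi$ is the sum of the smooth function $f(\cdot+v)-\langle v,\cdot\rangle$ and $r$. The proximal gradient step for this pair maps $y_{k-1}-v$ to $x_k$. We shall apply Lemma 2.3 to it at the point $z_k=(1-\tau_k)x_{k-1}+\tau_kz$, for which $\psi_\xi(z_k)\le(\Lambda_k/\Lambda_{k-1})\psi_{k-1}$.

Put $a_k=x_k-z_k$ and $b_k=y_{k-1}-v-z_k$. Direct substitution, using $h_{k+1}-\beta_kh_k=1$, gives

$$a_k=d_k+h_kv+\tau_ku_{k-1},\qquad u_k=(1-\tau_k)u_{k-1}+a_k,$$

$$b_1=\frac{u_0}\lambda,\qquad b_{k+1}=(\beta_k+\tau_{k+1})a_k+\frac{u_{k-1}}{\Lambda_{k-1}} .$$

Let $U=\|u_0\|+\sum_{k<n}\|a_k\|$, so that $\|u_k\|\le U$ for $k<n$. By (2.1), $\beta_k+\tau_{k+1}\le1-\frac3{4n}$ for $k<n$. With $a_0=0$, convexity of the square gives

$$\|b_{k+1}\|^2\le\Big(1-\frac3{4n}\Big)\|a_k\|^2+\frac{6nU^2}{\lambda^2}\qquad(0\le k<n).$$

Let $q_k=\lambda/\Lambda_k\in[1,2]$, and note that $q_{k+1}(1-\frac3{4n})\le q_k-\frac1{2n}$. For $k<n$, (2.3) gives

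$$q_k\psi_k+\tfrac12q_k\|a_k\|^2\le q_{k-1}\psi_{k-1}+\tfrac12q_k\|b_k\|^2 .$$

For $k=n$ use (2.4) instead. Summing, we obtain

$$q_n\psi_n+\frac14\|a_n\|^2+\frac16\|b_n\|^2+\frac1{4n}\sum_{k<n}\|a_k\|^2\le\psi_0+\frac{6n^2U^2}{\lambda^2}.$$

Since $U^2\le4\psi_0+2n\sum_{k<n}\|a_k\|^2$, the last term is at most $\frac{\psi_0}{2\lambda}+\frac1{8n}\sum_{k<n}\|a_k\|^2$. Dividing by $q_n$ yields

$$D:=\psi_0-\psi_n\ge\frac{H_n}{2\lambda}\psi_0+\frac1{16}\Big(\|a_n\|^2+\|b_n\|^2+\frac1n\sum_{k<n}\|a_k\|^2\Big).\tag{3.3}$$

Also $\Psi_\lambda(x_n)\le\Psi_\lambda(x_0)-D$, so $D\le B\,\Psi_\lambda(x_0)$.

For (i), apply (3.3) with $\lambda'=\lambda+H_n/2$ in place of $\lambda$. It gives $\psi_n/\lambda\le\psi_0/\lambda'$. Now add $\frac12\|v\|^2$ to both sides.

For (ii), use $\Psi_s(x_n)/s\le\psi_0/s+\frac12\|v\|^2$ and $\psi_0\le2\lambda B\Psi_\lambda(x_0)/H_n$.

For (iii), put $e=g_n-v=b_n-a_n$. By (3.3),

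$$\|e\|\le C\sqrt D,\qquad U+\|u_n\|\le C\sqrt{\lambda D},\qquad \|d_n+h_nv\|\le C\sqrt D .$$

Inequality (2.3) at the point $z$ gives $0\le\psi_n\le\langle e,\Lambda_nv+u_n\rangle+\frac12\|e\|^2$. Hence $-h_n\langle e,v\rangle\le CD$. Since the test fires,

$$0<\langle g_n,d_n\rangle+c_n\|g_n\|^2\le-(h_n-c_n)\|v\|^2+C(1+c_n)\big(\sqrt D\,\|v\|+D\big).$$

The test cannot fire for $n\le2$, because there $d_n=-g_n$ and $c_n\le1$. So $n\ge3$ and $h_n-c_n\ge n/C$. As $1+c_n\le2n$, we conclude that $n\|v\|^2\le C(1+c_n)D$. Together with $\psi_0\le2\lambda D/n$, this gives $\Psi_\lambda(x_0)\le C(1+c_n)\lambda D/n$. □

### 3.3 Complexity for a constant threshold

A *chain* is a finite sequence of consecutive complete runs. A *phase* is a chain from $x$ to $x'$ with $V(x')\ge V(x)/2>0$. Let run $i$ of a phase have length $n_i$ and lower $V$ by $\Delta_i$. By (2.6), $w_{n_i}^2\le2\kappa$. Then (2.5) and (2.6) give $\Delta_i\ge n_i^2V(x)/(C\kappa)$. Therefore

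$$\sum_in_i^2\le C\kappa .\tag{3.4}$$

**Theorem 3.5.** *Let Assumptions 2.1 and 2.2 hold, and let $c_k\equiv c\in(c^*,1]$. Then every run is complete within $C\kappa$ steps, or equals $x^*$ from that step on. Moreover (1.4) holds with $K=C\kappa/\log\kappa$.*

*Proof.* The first claim follows from Lemma 3.2. For the second we may assume that $\kappa$ is large.

We first bound the length of a phase that starts at $x$. Call a run short if $48n_i^2\le\sqrt\kappa$. By (3.4), the other runs contain at most $C\kappa^{3/4}$ iterations. Let $N$ be the number of iterations in short runs, and put $\sigma=V(x)/\kappa$.

Fix a power of two $\lambda\in[\sqrt\kappa,\kappa]$. By (2.5) and Lemma 3.3(ii), $S_\lambda\ge\log(\sigma/8)$ at every restart point of the phase. Remove the runs with $48n_i^2>\lambda$. On each remaining chain $S_\lambda$ is nonincreasing, and a short run lowers it by at least $n_i/(C\lambda)$.

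The first of these chains starts with $\Psi_\lambda\le2\Delta_0$, where $\Delta_0:=V(x)$. If a removed run $i$ leads from $y$ to $y'$, then the next chain starts with

$$\Psi_\lambda(y')\le\Psi_{48n_i^2}(y')\le\Psi_{48n_i^2}(y)\le C\,\Gamma_{w_{n_i}^2}(y)\le C\Delta_i .$$

Consequently

$$N\le C\sum_{i\ge0}\lambda\log^+\frac{C\Delta_i}{\sigma\lambda}.$$

Now sum over the powers of two $\lambda\in[\sqrt\kappa,\kappa]$, using $\sum_j2^j\log^+(A/2^j)\le CA$. This gives $N\log\kappa\le C\sum_i\Delta_i/\sigma\le C\kappa$. Hence every phase has at most $M=C\kappa/\log\kappa$ iterations.

Split the whole iteration into cycles, each made of a maximal phase and the run that follows it. A complete cycle at least halves $V$. By Lemma 2.5, the first $t$ iterations of a cycle multiply $V$ by at most $\min\{1,C\kappa/(t-M)_+^2\}$. If $t>C\kappa$, the solution has been reached.

Take $K=C'\kappa/\log\kappa\ge4M$ with $C'$ large. For $2M\le t\le C\kappa$ the factor is at most $\kappa^{-1/2}\le e^{-t/K}$. For $t<2M$ it is at most $1\le e^{1-t/K}$, and it is at most $\frac12\le e^{-t/K}$ if the cycle is complete. Multiplying over the cycles gives (1.4). □

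## 4 A Modified Restarting Strategy

By Lemma 3.2, larger thresholds shorten the longest runs. By Lemma 3.4(iii), they also weaken our control of early restarts. We balance the two effects as follows. Let $m_j=4^{j^2}$ for $j\ge0$, and set

$$c_k=\begin{cases}h_k^{\sqrt2-1},&\text{if }m_j<k\le3m_j\text{ for some }j\ge1,\\ -\infty,&\text{otherwise.}\end{cases}\tag{4.1}$$

This rule needs no function values, no estimate of $\kappa$ and no record of earlier runs.

A complete run has *level $j$* if its length lies in $(m_j,3m_j]$. The *duration* of a run of length $n$ is $H_n$, and the duration of a chain is the sum over its runs. Put $\lambda_j=48(3m_j)^2$ and $p=1/\sqrt2$.

**Lemma 4.1.** *There is a constant $C_0\ge2$ with the following property. Let a chain from $x$ to $x'\ne x^*$ have $N$ iterations and duration $T$, and let all its runs have level at most $j$. Then*

$$N\le C_0^{\,j}\,(T+\lambda_j)^p\,B^{1-p},\qquad B:=S_{\lambda_j}(x)-S_{2\lambda_j}(x').$$

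*Proof.* For $j=0$ the chain is empty. Assume the claim for $j-1$, and write $\lambda=\lambda_j$ and $\lambda'=\lambda_{j-1}\le\lambda/2$. Both $S_\lambda$ and $S_{2\lambda}$ are nonincreasing along the chain.

Let a run of level $j$ and length $n$ lower $S_\lambda$ by $B_{\rm run}$. Then $H_n\asymp n^2\asymp\lambda$, and Lemma 3.4(iii) gives $B_{\rm run}\ge n^{-\sqrt2}/C$. Since $2p-\sqrt2(1-p)=1$,

$$n\le C\lambda^pB_{\rm run}^{1-p}.\tag{4.2}$$

Removing the runs of level $j$ leaves at most $1+CT/\lambda$ chains, which we call gaps. For each gap, from $y$ to $y'$ say, we choose $B_{\rm gap}\ge0$ such that

$$S_s(y)-S_\lambda(y')\le(1+\lambda/s)B_{\rm gap}\qquad\text{for all }s\ge2.\tag{4.3}$$

For the initial gap, Lemma 3.3(iii) allows $B_{\rm gap}=2B$. For a gap that follows a run of level $j$, Lemma 3.4(ii) allows $B_{\rm gap}=CB_{\rm run}+S_\lambda(y)-S_\lambda(y')$. By telescoping, all the numbers $B_{\rm run}$ and $B_{\rm gap}$ add up to at most $CB$.

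Consider a gap of duration $T_{\rm gap}$, and let $s_i=2^i\lambda'$ for $i\ge0$. Put a run into group $i$ if the duration $t$ of the part of the gap before it satisfies $s_i\le\lambda'+t/2<2s_i$. A nonempty group $i$ is a chain of duration at most $3s_i$, and $s_i\le T_{\rm gap}+\lambda$.

At the start of group $i$ we have $S_{\lambda'}\le S_{s_i}(y)$, by repeated use of Lemma 3.4(i). At its end we have $S_{2\lambda'}\ge S_\lambda\ge S_\lambda(y')$. By (4.3) and the induction hypothesis, the number of iterations in the gap is at most

$$C\,C_0^{\,j-1}\sum_is_i^{\,2p-1}(s_i+\lambda)^{1-p}B_{\rm gap}^{1-p}\le C\,C_0^{\,j-1}(T_{\rm gap}+\lambda)^pB_{\rm gap}^{1-p}.$$

Here we used $2p>1$. Add these bounds and (4.2) by Hölder's inequality. This gives $N\le C\,C_0^{j-1}(T+\lambda)^pB^{1-p}$, with $C$ independent of $j$ and $C_0$. Take $C_0\ge C$. □

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold. Then Algorithm 3.1 with the thresholds (4.1) satisfies (1.4) with*

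$$K=\kappa^{1/\sqrt2}\,e^{C\sqrt{\log\kappa}} .$$

*Proof.* Consider a nonempty phase, and let $j$ be its highest level. By (3.4), $T+\lambda_j\le C\kappa$, and so $j\le C\sqrt{\log\kappa}$. By (2.5) and Lemma 3.3(ii), $B\le\log(C\kappa)$. Lemma 4.1 shows that the phase has at most $M=\kappa^pe^{C\sqrt{\log\kappa}}$ iterations.

Next let $j\ge1$ be the least index with $m_j\ge C'\kappa^p$, where $C'$ is a large constant. Since $m_j/m_{j-1}=4^{2j-1}$, we may assume $3m_j\le M$. On $(m_j,3m_j]$ the thresholds are at least $\bar c=\max\{1,m_j^{\sqrt2-1}/C\}$, and $m_j\ge C(\sqrt\kappa+\kappa/\bar c)$. By Lemma 3.2 with $c=1$, every run is complete within $M$ steps or equals $x^*$ from then on.

So within $2M$ iterations of any restart point, the algorithm settles at $x^*$ or reaches a restart point where $V$ has been halved. By Lemma 2.5, $V(x^N)\le2^{1-N/(2M)}V(x^0)$. □

## 5 Worst-Case Examples

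### 5.1 Late restarts

In the following example we prescribe the iterates and then recover the function by convex interpolation, as in [16].

**Lemma 5.1.** *Fix $c\in[0,1/3)$ and let $\kappa$ be large. There are a real Hilbert space, a $(1/\kappa)$-strongly convex function $f$ on it with a 1-Lipschitz gradient, and a run for $(f,0)$ such that*

$$\langle g_k,d_k\rangle\le-\min\Big\{h_k,\ c+\frac\kappa{Ck}\Big\}\|g_k\|^2\qquad(k\ge1),\tag{5.1}$$

$$V(x_k)\ge C^{-1}k^{-\alpha}e^{-Ck/\kappa}\,V(x_0)>0\qquad(k\ge C\sqrt\kappa).\tag{5.2}$$

*Every finite initial part of this run is realized by a problem in $\mathcal S_\kappa$.*

*Proof.* Choose $\delta\in(0,\frac12)$ with $c_\delta:=\frac{1-2\delta}{3-2\delta}>c$, and put

$$b=\frac\alpha{3-2\delta}\le\frac\alpha2,\qquad\theta=\frac{3(1+2\delta)}{10(3-2\delta)} .$$

Let $m$ and $t_0$ be large integers, $\omega=1/m$ and $k_0=t_0m$. For data $(x_k,g_k,\phi_k)_{k\ge0}$ write

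$$D(k,j)=\phi_k-\phi_j-\langle g_j,x_k-x_j\rangle .$$

We build two components, marked by a hat and a bar.

*Step 1. An oscillating component.*

Regard the complex space $L^2([-1,1],d\xi/2)$ as a real Hilbert space, and let $\Phi(t)$ be the function $\xi\mapsto e^{it\xi}$. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put $A(t)=\chi(t)t^{-b}e^{-\theta\omega t}$ and $A_k=A(\omega k)$. With $\hat d_0=\hat g_0=0$, define

$$\hat x_k=A_k\Phi(\omega k),\qquad \hat d_k=\hat x_k-\hat x_{k-1},\qquad\hat g_k=\beta_{k-1}\hat d_{k-1}-\hat d_k,$$

$$\hat\phi_k=-\sum_{i>k}\langle(1-\delta)\hat g_i+\delta\hat g_{i-1},\hat d_i\rangle .$$

In Steps 1 and 2 all indices are at least $k_0$. The symbol $o(1)$ denotes a quantity that tends to zero, uniformly in the indices, as $t_0,m\to\infty$.

For $t\ge2$, the first four derivatives of $A$ are bounded by $C(1/t+\omega)A(t)$. Taylor's formula and (2.1) give

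$$\hat d_k=\omega A_k(\Phi'+o(1)),\quad\hat g_k=-\omega^2A_k(\Phi''+o(1)),\quad\hat g_k-\hat g_{k-1}=-\omega^3A_k(\Phi'''+o(1)),\tag{5.3}$$

with the derivatives taken at $\omega k$. Here $\|\Phi'\|^2=\frac13$ and $\|\Phi''\|^2=-\langle\Phi''',\Phi'\rangle=\frac15$. Also

$$\epsilon_k:=\log(A_{k-1}/A_k)=(1+o(1))(b/k+\theta\omega^2).$$

By (2.2), the energy $E_k=\hat\phi_k+\frac12\|\hat d_k\|^2$ satisfies

$$\begin{aligned}E_{k-1}-E_k&=\tfrac12(1-\beta_{k-1}^2)\|\hat d_{k-1}\|^2+\tfrac12\|\hat g_k\|^2+\delta\langle\hat g_k-\hat g_{k-1},\hat d_k\rangle\\&=(1+o(1))\,\omega^2A_k^2\Big(\frac\alpha{3k}+\frac{(1+2\delta)\omega^2}{10}\Big)=\Big(\frac32-\delta+o(1)\Big)\frac{\omega^2}3(A_{k-1}^2-A_k^2).\end{aligned}$$

Summing to infinity gives

$$\hat\phi_k=(1-\delta+o(1))\,\omega^2A_k^2/3 .\tag{5.4}$$

Next, $\|\hat d_k\|^2=A_kA_{k-1}\big(\|\Phi(\omega)-\Phi(0)\|^2+4\sinh^2(\epsilon_k/2)\big)$, and $\epsilon_k-\epsilon_{k-1}=O(k^{-2})=o(1)\omega^2$. Hence $\|\hat d_{k-1}\|^2/\|\hat d_k\|^2=1+(2+o(1))\epsilon_k$. Since $\theta-\frac3{10}=-\frac35c_\delta$ and $\alpha-b\ge\frac32$, (2.2) gives

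$$\langle\hat g_k,\hat d_k\rangle=\frac{\omega^2A_k^2}3\Big(\frac{b-\alpha+o(1)}k+\big(\theta-\tfrac3{10}+o(1)\big)\omega^2\Big)\le-c\|\hat g_k\|^2-\frac{\omega^2A_k^2}{3k}.\tag{5.5}$$

*Step 2. For $j,k\ge k_0$,*

$$\hat D(k,j)\ge C^{-1}\omega^2\min\{1,\omega|j-k|\}^2\max\{A_j,A_k\}^2 .\tag{5.6}$$

First let $|j-k|\le m$. Inserting the definition of $\hat\phi$ writes $\hat D(k,j)$ as a sum of $|j-k|(|j-k|+1)/2$ terms $\langle\hat g_l-\hat g_{l-1},\hat d_i\rangle$. The indices $i,l$ lie in $(\min\{j,k\},\max\{j,k\}]$, and the coefficients lie in $[\delta,1]$. For $|t-t'|\le1$,

$$-\langle\Phi'''(t),\Phi'(t')\rangle=\int_0^1\xi^4\cos((t-t')\xi)\,d\xi>\frac1{10}.$$

So each term is at least $\omega^4A_j^2/11$ by (5.3), and (5.6) follows.

Now let $|j-k|>m$, and put $R(t)=3\int_0^1\xi^2\cos(t\xi)\,d\xi$. By (5.3) and (5.4),

$$3\omega^{-2}\hat D(k,j)=(1-\delta)A_k^2+\delta A_j^2-R(\omega(j-k))A_jA_k+o(1)(A_j^2+A_k^2).$$

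Choose $t_1$ with $|R(t)|\le\delta$ for $|t|\ge t_1$. If $\omega|j-k|\ge t_1$, the right side is at least $(\delta/2+o(1))(A_j^2+A_k^2)$. Otherwise $A_k/A_j=1+o(1)$, and we use $\sup_{|t|\ge1}R(t)<1$. This proves (5.6).

We now fix $t_0$. Constants may depend on it, and $m$ is large in terms of it.

*Step 3. A scalar component that starts the motion from rest.*

Put $\bar d_0=0$ and $\bar d_k=\beta_{k-1}\bar d_{k-1}-\bar g_k$, where

$$\bar g_k=\omega^2(3t_0-\omega k)_+\ \ (0\le k<m^2),\qquad\bar g_{m^2}=\beta_{m^2-1}\bar d_{m^2-1},\qquad\bar g_k=0\ \ (k>m^2).$$

Then $\bar d_k<0$ for $1\le k<m^2$, and $\bar d_k=0$ afterwards. Put $\bar x_k=-\sum_{i>k}\bar d_i$. We have

$$h_k\bar g_k\le|\bar d_k|\le C\omega^2k\quad(k<m^2),\qquad|\bar d_k|\le C\omega(\omega k)^{-5/4}A_k\quad(k\ge k_0).\tag{5.7}$$

The last bound follows from (2.1), because $\alpha>b+\frac54$ and $\omega^2k\le1$ whenever $\bar d_k\ne0$. In particular $\bar x_0\le C$, $\bar x_{k_0}-\bar x_{2k_0}\ge1/C$ and $\bar g_{m^2}^2\le C\omega^{9/2}A_{m^2}^2$.

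Define $\bar\phi$ on $[0,\bar x_0]$ by $\bar\phi(0)=0$, with $\bar\phi'$ piecewise linear and $\bar\phi'(\bar x_k)=\bar g_k$ for $k<m^2$. Put $\bar\phi_k=\bar\phi(\bar x_k)$. The function $\bar\phi$ is convex, and every $\bar g_k$ is a subgradient at $\bar x_k$. So $\bar D\ge0$.

For $k\le3k_0$ we have $\bar g_{k-1}-\bar g_k=\omega^3\ge\omega^2|\bar d_k|/C$. Hence $\bar\phi$ is $(\omega^2/C)$-strongly convex on $[\bar x_{2k_0},\bar x_0]$. If $\min\{j,k\}<k_0$, this interval contains at least a fixed fraction of the segment between $\bar x_j$ and $\bar x_k$. For such pairs we claim

$$\bar D(k,j)\ge\frac{\omega^2}C|\bar x_k-\bar x_j|^2,\quad\|\hat x_k-\hat x_j\|\le C|\bar x_k-\bar x_j|,\quad|\hat D(k,j)|\le C\omega^2|\bar x_k-\bar x_j|^2.\tag{5.8}$$

The first bound has just been justified. For $i\le2k_0$ we have $\|\hat d_i\|\le C|\bar d_i|$ and $\|\hat g_i-\hat g_{i-1}\|\le C\omega^2|\bar d_i|$. Indeed, the left sides vanish for $i\le m$. For $i>m$ they are $O(\omega)$ and $O(\omega^3)$, while $|\bar d_i|\ge\omega/C$. The expansion of $\hat D$ used in Step 2 then proves (5.8) when $\max\{j,k\}\le2k_0$. In the remaining case $|\bar x_k-\bar x_j|\ge1/C$, and we use the uniform bounds $\|\hat x_i\|\le C$ and $\|\hat g_i\|+|\hat\phi_i|\le C\omega^2$.

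*Step 4. The function.*

Let $\eta>0$ be a small constant, and put

$$x_k=(\bar x_k,\eta\hat x_k),\qquad g_k=(\bar g_k,\eta\hat g_k),\qquad\phi_k=\bar\phi_k+\eta^2\hat\phi_k .$$

For $j,k\ge k_0$, (5.3) and (5.7) give $\|x_k-x_j\|\le C\min\{1,\omega|j-k|\}\max\{A_j,A_k\}$. So (5.6) and (5.8) give $D(k,j)\ge\frac\mu2\|x_k-x_j\|^2$ for all $j,k$, with $\mu=\omega^2/C$. Hence

$$F(x)=\sup_{k\ge0}\Big\{\phi_k+\langle g_k,x-x_k\rangle+\frac\mu2\|x-x_k\|^2\Big\}$$

is continuous and $\mu$-strongly convex, with $F(x_k)=\phi_k$ and $g_k\in\partial F(x_k)$. Letting $k\to\infty$ shows that $0$ is its minimizer and $F(0)=0$.

Let $f$ be the envelope of $F$. Since $y_{k-1}=x_k+g_k$, Lemma 2.4 shows that $(x_k)$ is a run for $(f,0)$. Choose $m\asymp\sqrt\kappa$ with $1+1/\mu\le\kappa$. Then (5.2) follows from $f(x_0)\le\phi_0\le C\omega^2$ and $f(x_k)\ge\eta^2A_k^2/(2\kappa)$.

It remains to check (5.1).

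- For $k\le m$ the oscillating component vanishes, and (5.7) applies.
- For $m<k<k_0$ and $\eta$ small, we have $\langle g_k,d_k\rangle\le-\omega^3/C$ and $\|g_k\|^2\le C\omega^4$.
- For $k\ge k_0$ we use (5.5) and $\bar g_k\bar d_k\le0$. Here $\bar g_k=0$ unless $k<3k_0$ or $k=m^2$. In all cases $\|g_k\|^2\le C\omega^4A_k^2$ and, for large $m$, $\bar g_k^2\le\eta^2\omega^2A_k^2/(6k)$.

Finally, restricting $f$ to the span of $x_0,\dots,x_N$ preserves the minimizer and the first $N$ steps. □

**Theorem 5.2.** *Let Assumption 2.1 hold and let $c_k\equiv c$. As $\kappa\to\infty$,*

$$K(\kappa)\asymp\begin{cases}\kappa,&0\le c<1/3,\\ \kappa/\log\kappa,&1/3<c\le1.\end{cases}$$

*If $c<1/3$ and $\kappa$ is large, then for every $N$ there is a problem in $\mathcal S_\kappa$ on which the first $N$ iterations neither restart nor reach the solution.*

*Proof.* Let $c<1/3$. By (5.1) the test never fires on the run of Lemma 5.1. Letting $k\to\infty$ in (5.2) gives $K(\kappa)\ge\kappa/C$.

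For the converse, take a problem in $\mathcal S_\kappa$. The function $F$ of Lemma 2.4 is $\mu$-strongly convex with $\mu=1/(\kappa-1)$, and $g_k\in\partial F(x_k)$. For $E_k=F(x_k)-\min F+\frac12\|d_k\|^2$, (2.2) gives

$$E_{k-1}\ge E_k+\tfrac12\|g_k\|^2+\tfrac\mu2\|d_k\|^2\ge(1+\mu)E_k .$$

A restart does not increase this energy. After the first iteration it equals $V(x^0)$. Thus $V(x^N)\le(1-1/\kappa)^{N-1}V(x^0)$, and $K(\kappa)\le\kappa$.

Let $1/3<c\le1$. The upper bound is Theorem 3.5. For the lower bound use Lemma 5.1 with parameter $0$. The test is silent up to step $k=\lfloor\kappa/C\rfloor$, where $V(x_k)\ge\kappa^{-\alpha}V(x_0)/C$. Hence $K(\kappa)\ge\kappa/(C\log\kappa)$. □

### 5.2 Early restarts

The next example is separable, and one coordinate at a time forces a restart of all the others. Hinder and Lubin [8] used a separable function to exhibit poor behaviour of the gradient test; see also [11].

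**Lemma 5.3.** *Let $(c_k)$ be arbitrary. If the integers $n\ge3$ and $m\ge1$ satisfy $nc_n\ge Cm$, then $K(1+2mn^2)\ge mn/4$.*

*Proof.* Let $\mu=1/(2mn^2)$. On $\mathbb R^{2m}$, let $F(x)=\frac\mu2\|x\|^2$ if the $i$-th coordinate is at least $b_i$ for every $i\le m$, and $F(x)=\infty$ otherwise. Let $f$ be the envelope of $F$, and start from $(1,\dots,1)$. A step divides each coordinate of $y$ by $1+\mu$ and then clips it at its bound.

We choose the $b_i$ during the first $mn$ iterations so that no run has more than $n$ steps. The coordinates that have not been stopped share one value $z$, and their component of $g_k$ is $\mu z$. By induction, $z$ decreases by at most $\mu n$ per iteration, so $z\in[\frac12,1]$. Their component of $-d_k$ therefore lies in $[\mu h_k/2,\mu h_k]$.

Whenever a run has made $n-1$ steps without firing, set the next $b_i$ equal to the current $z$. This does not change earlier iterates. At step $n$, coordinate $i$ has $d=0$ and $|g|\ge\mu(h_n-1)/2$. Coordinates stopped in earlier runs have $g=d=0$. Hence

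$$\langle g_n,d_n\rangle+c_n\|g_n\|^2\ge\mu^2\big(c_n(h_n-1)^2/4-2mh_n\big)>0,$$

and the test fires. At most $m$ bounds are used, and the unused ones are set to zero.

Now $V(x^0)\le F(x^0)=\mu m$. The $m$ unconstrained coordinates give $V(x^{mn})\ge\mu m/16$. So (1.4) forces $mn/K\le1+\log16<4$. □

**Theorem 5.4.** *Let Assumption 2.1 hold. There is no sequence $c_k\in[-\infty,\infty)$, independent of $\kappa$, for which $K(\kappa)=O(\kappa^p)$ with $p<1/\sqrt2$.*

*Proof.* Suppose that there is one. We may assume $p>1/2$.

Assume first that $c_n>h_n$ for some $n$. For $f(x)=x^2/(2\kappa)$ on $\mathbb R$, the ratio $d_n/g_n$ does not depend on $x_0\ne0$ and tends to $-h_n$ as $\kappa\to\infty$. So for large $\kappa$ every run has at most $n$ steps, and it multiplies $V$ by $1-O(1/\kappa)$. This contradicts $K(\kappa)=O(\kappa^p)$. Hence $c_k\le h_k\le k$ for all $k$.

Fix $p'\in(p,1)$ and let $\kappa$ be large. Use Lemma 5.1 with parameter $0$. If $kc_k\le\kappa/C$ for all $k\le\kappa^{p'}$, then the test is silent during these steps. By (5.2), $K(\kappa)\ge\kappa^{p'}/(C\log\kappa)$, which is false for large $\kappa$.

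So some $n\le\kappa^{p'}$ has $nc_n>\kappa/C$. Since $c_n\le n$, we have $n\ge3$. Lemma 5.3 with $m\asymp\kappa$ gives $\kappa n=O((\kappa n^2)^p)$, that is,

$$\kappa^{1-p}=O(n^{2p-1})=O(\kappa^{p'(2p-1)}).$$

Let $\kappa\to\infty$ and then $p'\downarrow p$. We obtain $1-p\le p(2p-1)$, or $2p^2\ge1$. This is a contradiction. □

## 6 Conclusion

On smooth strongly convex problems, the relaxed test of [17] changes its worst-case behaviour at $c=1/3$. Below this value it gives no gain in order over unrestarted FISTA. Above it, the gain is of order $\log\kappa$. Predetermined thresholds, with the test skipped at prescribed steps, give a polynomial gain, and their best exponent is $1/\sqrt2$. In particular, no predetermined thresholds in Algorithm 3.1 attain the order $\sqrt\kappa$.

Four questions remain open.

- We have not treated $c=1/3$.
- For composite problems we have located the critical value only between $1/3$ and $(2+\gamma L_f)/6$.
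- The lower bounds $\kappa/\log\kappa$ and $\kappa^{1/\sqrt2}$ concern the uniform estimate (1.4). They are witnessed after finitely many iterations, so they do not determine the limiting rate as $N\to\infty$ on a fixed problem.
- We do not know whether Theorem 4.2 remains true when the test is made at every step.
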